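# For Uniform Random Weights the Optimal 2-Matching of a Complete Graph Is a Tour with Probability Θ(n^{-1/2})

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Let the edges of the complete graph on $n$ nodes have independent costs, either all uniform on $[0,1]$ or all exponential with the same mean. We show that the cheapest 2-factor is a hamiltonian cycle with probability $\Theta(n^{-1/2})$. It has $\frac12\log n+O(1)$ cycles on average, and its normalized cycle lengths converge to the Poisson–Dirichlet law with parameter $\frac12$. The proof compares normal cones of the 2-matching polytope. Among 2-factors with at most $n^{1/20}$ cycles, merging two long cycles hardly changes the probability of being optimal.*

## 1. Introduction and Notation

The 2-matching polytope is a classical relaxation of the symmetric travelling salesman polytope. Edmonds [4] described it by linear inequalities. Grötschel [8] reduced this system to a non-redundant one for the complete graph, and Cook and Pulleyblank [3] treated arbitrary graphs. The note [8] ends with the question of what the travelling salesman polytope inherits from the 2-matching polytope. There the question concerns facets. We ask it for objective functions: how often does the linear program over the 2-matching polytope already return a tour?

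For the directed problem the answer is immediate. With independent, identically and continuously distributed costs, the optimal assignment is a uniformly random permutation, and so it is a tour with probability $1/n$. Cycle statistics of this kind are the starting point of the work of Bellmore and Malone [2], Karp [12], and Frieze and Sorkin [7].

The undirected problem has no such symmetry, since relabelling the nodes never changes the cycle lengths of a 2-factor. Frieze [6] proved that the optimal tour and the optimal 2-factor have asymptotically the same cost, and Wästlund [14] determined the limit of this cost. These results get by with a bound of the form $o(n)$ on the number of cycles. We know of no published work that determines the order of this number, or of the probability that it equals one.

We determine both for independent uniform or exponential costs (Theorem 12). The optimal 2-factor turns out to be contiguous to a uniformly chosen one, and its long cycles obey the same limit law. Corollary 13 states the answer in terms of the monotone polytopes of [8].

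The main step, in Section 4, exchanges the tails of two chains at the first place where this is likely to preserve optimality. Tail exchange is an old device, see Karlin and McGregor [11]. The use of expansion to control alternating paths in Section 3 is modelled on [7].

We write $K_n=[V,E]$, and $\omega(v)$ is the set of edges at the node $v$. A set of edges is a *2-matching* if it has at most two edges at each node, and a *2-factor* if it has exactly two. A *tour* is a connected 2-factor. The number of cycles of a 2-factor $F$ is $k(F)$. The chain through the distinct nodes $v_0,\dots,v_s$ is $[v_0,\dots,v_s]$. The polytopes $\tilde Q^n_{2M}$ and $\tilde Q^n_T$ are the convex hulls of the incidence vectors of all 2-matchings and of all subsets of tours, respectively.

We put $x_+=\max(x,0)$. Logarithms are natural and $n$ is sufficiently large. The letters $C$ and $\gamma$ denote positive absolute constants that may change from line to line, while $C_1$ and $C_2$ are fixed.

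## 2. Normal cones and alternating trails

We multiply all costs by $n$. **Up to and including Lemma 8 the costs $c_e$ are independent and exponential with mean $n$.** The cheapest 2-factor $F^*$ is almost surely unique. For a 2-factor $F$ let

$$K_F=\{c\ge 0 \mid c(F)\le c(F')\text{ for all 2-factors }F'\},\qquad p(F)=P(c\in K_F).$$

The set $K_F$ is a convex cone, and $p(F)$ depends only on the cycle lengths of $F$. We write $P_F$ and $E_F$ for probability and expectation conditioned on $c\in K_F$.

Besides standard inequalities we use three known results.

**(H)** Two events that are both preserved when independent variables are increased are nonnegatively correlated (Harris [10]).

**(P)** If a random vector $X$ has a log-concave density, then $t\mapsto P(X_i\ge t)$ is log-concave (Prékopa [13]).

**(U)** Fix $g\ge3$ and choose uniformly a 2-factor of $K_n$ with no cycle shorter than $g$. Its number of cycles is asymptotically normal with mean and variance $\frac12\log n$. Its cycle lengths, in decreasing order and divided by $n$, converge to the Poisson–Dirichlet law $PD(\frac12)$. This is the case of the exponential generating function $(1-x)^{-1/2}\exp(-\sum_{\ell<g}x^\ell/2\ell)$ in [5] and [9]; see also [1].

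Fix a 2-factor $F$. An *alternating trail* is a walk $T$ with distinct edges that lie alternately inside and outside $F$. Its *gain* is $c(T\cap F)-c(T\setminus F)$. We need two kinds of alternating trails.

- A *circuit* is a closed alternating trail whose last and first edges also alternate.
- A *$u$–$v$ link* is an alternating trail from $u$ to $v$ whose first and last edges lie in $F$. It may consist of a single edge, and $u=v$ is allowed.

Let $\tau(u,v)$ be the largest gain of a $u$–$v$ link. Let $\sigma(u,v)$ be the largest gain of a $u$–$v$ link $T$ with $uv\notin T\setminus F$. An empty maximum is $-\infty$. Finally put

$$\mu=\mu(c)=n^{-2}\sum_{uv\in E\setminus F}\sigma(u,v)_+ .$$

**Proposition 1**

*(a) $c\in K_F$ if and only if no circuit has positive gain.*

*(b) The functions $\sigma\le\tau$ are symmetric and do not increase when costs outside $F$ are raised. For $uv\in F$ we have $c_{uv}\le\tau(u,v)$.*

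*(c) Let $uv\in E\setminus F$. Under $P_F$, given all other costs, $c_{uv}-\sigma(u,v)_+$ is exponential with mean $n$.*

*(d) A link has at most one edge outside $F$ at each of its end nodes.*

*Proof.* Exchanging the edges of a circuit turns $F$ into a 2-factor, and the symmetric difference of $F$ and another 2-factor decomposes into circuits. This gives (a), and (b) is clear.

The circuits through $uv\notin F$ consist of $uv$ and a $u$–$v$ link avoiding it. So the only condition on $c_{uv}$ is $c_{uv}\ge\sigma(u,v)$, and $\sigma(u,v)$ does not depend on $c_{uv}$. This gives (c).

Every passage through a node uses one of the two edges of $F$ at that node. At an end node one of them is already used to start or finish the link. This gives (d). □

## 3. Estimates for gains and costs

Tours will turn out to be rare, so we need estimates that hold under each $P_F$ separately.

**Lemma 2**

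*$E_F\,e^{\mu/4}\le4$ for every 2-factor $F$.*

*Proof.* For $f\notin F$ write $c_f=\min(c'_f,c''_f)$ with independent exponentials of rates $(1-1/n)/n$ and $1/n^2$. For $f\in F$ put $c'_f=c_f$.

If $c\in K_F$, then $c'\in K_F$, and $c''_{uv}\ge\sigma(u,v;c)\ge\sigma(u,v;c')$ for all $uv\notin F$. Given $c'$, the inequalities $c''_{uv}\ge\sigma(u,v;c')$ all hold with probability $e^{-\mu(c')}$. Hence

$$p(F)\,E_F\,e^{\mu(c')}\le P(c'\in K_F).$$

The vector $(1-1/n)c'$ has rate $1/n$ outside $F$ and rate $1/(n-1)$ on $F$. Its density is therefore at most $(1-1/n)^{-n}\le4$ times that of $c$. As $K_F$ is a cone, $P(c'\in K_F)\le4p(F)$. Thus $E_Fe^{\mu(c')}\le 4$.

Given $c$, the events $c'_f=c_f$ for $f\notin F$ are independent and have probability $1-1/n$. A link has fewer than $n$ edges outside $F$, so it keeps its gain with probability at least $1/4$. Hence $E(\mu(c')\mid c)\ge\mu(c)/4$, and Jensen's inequality completes the proof. □

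Let $\mathcal E$ be the following event: for every $S\subset V$ with $1\le s=|S|\le n/100$, at least $10s$ nodes outside $S$ are joined to $S$ by an edge of cost at most $100(n/s)^{1/10}$.

**Lemma 3**

*$P(\mathcal E^c)\le e^{-n^{1/10}}$.*

*Proof.* Put $y=n/s$ and note that $\log(ey)\le5y^{1/10}$. The probability that some set of size $s$ fails is at most

$$\binom ns\binom n{10s}\exp\Big(-\frac{n-11s}{n}\,100\,s\,y^{1/10}\Big)\le\exp\big((55-89)\,s\,y^{1/10}\big)\le e^{-34n^{1/10}}.$$

Now sum over $s$. □

**Lemma 4**

*Let $c\in K_F\cap\mathcal E$ and $x>0$. Then at most $(C_1/x)^{10}n^2$ ordered pairs $(u,v)$ satisfy $\tau(u,v)\ge C_1\mu+x$. In particular, $\max\tau\le C_1\mu+C_1n^{1/5}$.*

*Proof.*

1) Suppose $\tau(q,v)\ge t$. We claim that all but at most five nodes $g\ne v$ have an $F$-neighbour $g'$ with $\sigma(q,g')\ge t-c_{vg}$.

Among the $q$–$v$ links of gain at least $t$ choose $T$ with fewest edges. We exclude the nodes $g$ with $vg\in F\cup T$, and the $F$-neighbours of any node $z$ with $qz\in T\setminus F$. By Proposition 1(d) these are at most five nodes. Let $g\neq v$ be any other node.

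Suppose first that $T$ leaves $g$ along an edge $gg'\in F$. Write $T=T_1T_2$, where $T_2$ begins with this edge. Then $T_2$ and $vg$ form a circuit, so $T_2$ has gain at most $c_{vg}$. Hence $T_1$ followed by $gg'$ is a $q$–$g'$ link of gain at least $t-c_{vg}$.

Suppose next that $T$ never leaves $g$ along an edge of $F$. If $T$ entered $g$ along both edges of $F$, the part between the two arrivals would be a circuit. Deleting it would give a shorter link of gain at least $t$. So some edge $gg'\in F$ is not in $T$. Then $T$ followed by $vg$ and $gg'$ is a $q$–$g'$ link of gain at least $t-c_{vg}$.

In both cases our exclusions ensure that the new link does not contain $qg'$ as an edge outside $F$. This proves the claim.

2) Suppose that $s$ nodes $v$ satisfy $\tau(q,v)\ge t$, where $1\le s\le n/100$. By $\mathcal E$, step 1) applies to at least $10s-5s$ nodes $g$ with $c_{vg}\le100(n/s)^{1/10}$. Each $g'$ arises from at most two nodes $g$. So at least $2s$ nodes $g'$ satisfy $\sigma(q,g')\ge t-100(n/s)^{1/10}$.

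We iterate this and sum a geometric series. If $s>n/100$, we make a single step from a subset of size $\lfloor n/100\rfloor$. For every $s\ge1$ we obtain

$$|\{v\mid\tau(q,v)\ge t\}|\ge s\ \Longrightarrow\ |\{v\mid\sigma(q,v)\ge t-1500(n/s)^{1/10}\}|\ge n/100. \tag{1}$$

3) Suppose that $\delta n^2>0$ ordered pairs have $\tau\ge t$. Let $Q$ be the set of nodes that are the first entry of at least $\delta n/2$ of these pairs. Then $|Q|\ge\delta n/2$. By (1), each $q\in Q$ has at least $n/100$ partners $v$ with $\tau(q,v)\ge t-1500(2/\delta)^{1/10}$.

Consequently at least $n/200$ nodes $v$ are partners of at least $|Q|/200\ge\delta n/400$ nodes $q$. Apply (1) at each such $v$. This yields at least $n^2/20000$ ordered pairs with $\sigma\ge t-4500\,\delta^{-1/10}$, and hence at least $n^2/50000$ such edges outside $F$. Therefore

$$t\le50000\,\mu+4500\,\delta^{-1/10}.$$

This proves the lemma with $C_1=50000$. □

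We call $F$ *regular* if $P_F(\mathcal E^c)\le n^{-20}$. This property depends only on the cycle lengths of $F$. Lemma 8 will show that all 2-factors with at most $n^{1/20}$ cycles are regular.

**Lemma 5**

*If $F$ is regular and $e\in F$, then $P_F(c_e\ge t)\le Ce^{-\gamma t}$ for all $t\ge0$.*

*Proof.* All probabilities refer to $P_F$. Let $g,g'$ be uniform random nodes, independent of each other and of $c$.

1) We show that $P(\tau(g,g')>3/2)\ge\beta$ for a constant $\beta>0$.

The sum $\Sigma=c(E)$ is independent of $c/\Sigma$, and $K_F$ is a cone. So conditioning on $K_F$ does not change the law of $\Sigma$. Computing $E_F\Sigma=n|E|$ with Proposition 1(c), we find

$$E_F\,\mu=1-n^{-2}E_F\,c(F).$$

We have $\tau\le c(F)\le\Sigma$. Regularity and the Cauchy–Schwarz inequality give $E_F(\Sigma^2 1_{\mathcal E^c})=o(1)$. On $\mathcal E$ we use Lemmas 2 and 4. Together these bounds give $E_F\,c(F)=O(n^{6/5})$ and $E\,\tau(g,g')_+^2\le C$.

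It follows that $E\,\tau(g,g')_+\ge2E_F\mu=2-o(1)$. The Paley–Zygmund inequality now gives the claim.

2) Let $e=uv$ and $\alpha=P(\sigma(v,g)>1/4)$. An automorphism of $F$ maps $v$ to $u$, so $u$ gives the same value. We show that $\alpha\ge\beta^2/50$, and we may assume $\alpha<\beta/8$.

With probability $1-o(1)$ we have $\max\tau\le n^{1/4}$. Then no link of positive gain contains an edge outside $F$ of cost above $2n^{1/4}$, since deleting that edge leaves two links. By Proposition 1(c), with probability $1-o(1)$ the four edges between $\{u,v\}$ and $\{g,g'\}$ are distinct, lie outside $F$, and cost more than $2n^{1/4}$. So with probability at least $\beta-o(1)$ there is a $g$–$g'$ link $T$ of gain above $3/2$ that avoids these four edges.

If $T=T_1eT_2$, the gains of the links $T_1e$ and $eT_2$ add up to more than $3/2$. In that case $\sigma>1/4$ on one of the four edges, an event of probability at most $4\alpha$. Hence the following event $B(g,g')$ has probability at least $\beta-4\alpha-o(1)$:

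> $ug'\in E\setminus F$, $\ \sigma(u,g')\le1/4$, and some $g$–$g'$ link of gain above $3/2$ avoids $e$, $ug'$ and $vg$.

Let $Y$ be the number of nodes $h$ for which $B(g,h)$ holds and $c_{uh}\le1$. The event $B(g,h)$ does not depend on $c_{uh}$. By Proposition 1(c), given this event we have $c_{uh}\le1$ with probability at least $1/(2n)$. Thus $EY\ge\beta/5$.

Given the other costs, each edge outside $F$ costs at most $1$ with probability at most $1/n$. Thus $EY^2\le2$.

If $Y\ge1$, append $hu$ and $e$ to the corresponding link. This shows $\sigma(v,g)>1/2$. Hence $\alpha\ge(EY)^2/EY^2\ge\beta^2/50$.

3) Put $s=\beta^2/50$. Adding $s$ to all costs in $\omega(v)$ does not affect optimality. By the memoryless property, all edges of $\omega(v)$ cost at least $s$ with $P_F$-probability exactly $e^{-s(n-1)/n}$.

The two edges of $F$ at $v$ have the same cost distribution. The union bound and Proposition 1(c) therefore give

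$$s-\frac sn-\frac{s^2}2\le1-e^{-s(n-1)/n}\le2P_F(c_e<s)+s(1-\alpha).$$

As $\alpha\ge s$, we get $P_F(c_e<s)\ge s^2/8$. The measure $P_F$ has a log-concave density. By (P), $P_F(c_e\ge t)\le(1-s^2/8)^{t/s}$ for $t\ge s$. □

## 4. Crossing two chains

Suppose that $F$ contains node-disjoint chains $[u_0,\dots,u_{2M}]$ and $[v_0,\dots,v_{2M}]$. They may lie on the same cycle or on different cycles. For $j=1,3,\dots,2M-1$ we call $\{u_j,v_j\}$ *site $j$* and define the 2-factor

$$F_j=(F\setminus\{u_ju_{j+1},\,v_jv_{j+1}\})\cup\{v_ju_{j+1},\,u_jv_{j+1}\}.$$

These 2-factors are related by a relabelling of the nodes:

$$\text{exchanging }u_i\text{ and }v_i\text{ for }2\le i\le j\text{ maps }F_1\text{ to }F_j\text{ and maps every site to itself.} \tag{2}$$

Let $c^j$ arise from $c$ by exchanging the costs of $u_ju_{j+1}$ and $v_ju_{j+1}$, and also those of $v_jv_{j+1}$ and $u_jv_{j+1}$. The map $c\mapsto c^j$ preserves probability.

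Fix $L\ge1$. The *reduced cost* of an edge $f$ with respect to site $j$ is

$$\bar c_f=c_f-2L\,|f\cap\{u_j,v_j\}|.$$

Site $j$ is *marked* for $(F,c)$ if the four edges of $F$ at the site have $\bar c_f\le-L$ and all other edges at the site have $\bar c_f\ge0$. The four edges whose costs were exchanged meet no other site. Hence

$$(F,c)\text{ and }(F_j,c^j)\text{ have the same marked sites.} \tag{3}$$

Let $U_j=\{u_{j-1},u_j,u_{j+1},v_{j-1},v_j,v_{j+1}\}$.

**Lemma 6**

*Suppose that $c\in K_F$, that site $j$ is marked, and that $c^j\notin K_{F_j}$. Then there are distinct edges $f=ug$ and $f'=u'g'$ outside $F$, with $u,u'\in U_j$, and a $g$–$g'$ link for $F$ that avoids $f,f'$ and has gain at least $L+\bar c_f+\bar c_{f'}$.*

*Proof.* There is a circuit $W$ for $F_j$ with positive gain under $c^j$. Passing to reduced costs does not change its gain. Let $r$ be the number of edges of $W\cap F_j$ at site $j$. If $r=0$, then $W$ avoids the site and is a circuit of positive gain for $(F,c)$, which is impossible.

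Deleting these $r$ edges leaves $r$ alternating trails. Each has its end nodes in $U_j$, begins and ends with an edge outside $F_j$, and has no inner node in site $j$. Each deleted edge contributed at most $-L$ to the reduced gain. So one of the trails has reduced gain above $L$.

Edges outside $F_j$ have nonnegative reduced cost, so this trail is not a single edge. It consists of an edge $ug$, a $g$–$g'$ link $T$, and an edge $g'u'$. Since $T$ avoids the site, it is also a link for $(F,c)$, with the same gain.

If one of the two end edges took part in the exchange of costs, replace it by the edge with which it was exchanged. This changes only its end node in the site. We obtain distinct edges $f,f'$ outside $F$ with the required reduced costs. □

**Theorem 7**

*If $F$ is regular and $1\le M\le n^{1/3}$, then*

$$p(F_1)\ge p(F)\exp\big(-C/\log^8(M+1)\big).$$

*Proof.* Let $L=\max(L_0,\frac18\log M)$, where $L_0$ is a large constant.

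1) *Large gains are rare.* On $K_F\cap\mathcal E\cap\{\mu\le L/(2C_1)\}$, Lemma 4 gives

$$n^{-2}\sum_{g,g'\in V}(\tau(g,g')-L)_+^2\le\int_0^\infty2x\Big(\frac{C_1}{x+L/2}\Big)^{10}dx=:\eta=O(L^{-8}).$$

Let $G$ be the event that $c\in K_F$ and that the left side is at most $\eta$. Lemma 2 and regularity give $P_F(G)\ge1-O(L^{-8})$. The event $G$ is preserved when costs outside $F$ are raised.

2) *Existence of a marked site.* Let $H$ be the event that $G$ holds and some site is marked. Call a site *cheap* if its four edges in $F$ cost at most $L$. By Lemma 5 and Markov's inequality, at least $M/2$ sites are cheap with $P_F$-probability $1-O(e^{-\gamma L})$.

Fix such costs on $F$, and let the other costs have their unconditioned law. The edges among the $2M$ site nodes lie outside $F$. They all cost at least $4L$ with probability at least $e^{-8LM^2/n}\ge e^{-8L/M}$. Independently of this and of the other sites, the remaining edges outside $F$ at a given site all cost at least $2L$ with probability at least $e^{-4L}$. A cheap site with both properties is marked.

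The event that some site is marked is increasing in the costs outside $F$. So (H) gives

$$P(H)\ge p(F)\,(1-O(L^{-8}))\,e^{-8L/M}\big(1-\exp(-\tfrac12Me^{-4L})\big). \tag{4}$$

3) *Crossing at the first marked site.* On $H$ let $J$ be the first marked site. We claim that

$$P(H,\ c^J\notin K_{F_J})\le5000\,\eta\,P(H). \tag{5}$$

Fix $j$ and distinct edges $f=ug$, $f'=u'g'$ outside $F$ with $u,u'\in U_j$. Let $\tau'$ be the largest gain of a $g$–$g'$ link avoiding $f$ and $f'$. Let $D$ be the event that $G$ holds, $J=j$, and $\bar c_f+\bar c_{f'}\le\tau'-L$. By Lemma 6 the events $D$ cover the event in (5).

Condition on all costs except $c_f$ and $c_{f'}$. This fixes $\tau'$. On $D$ both reduced costs are nonnegative, so $D$ has conditional probability at most $(\tau'-L)_+^2/(2n^2)$.

Suppose that $D$ holds for some values of $c_f,c_{f'}$. By $G$ we have $\tau'-L\le\sqrt\eta\,n$, so these values are at most $2n$. Raise them to arbitrary values above $2n$. Then $G$ still holds and site $j$ is still marked. At most four further sites become marked, since $f$ and $f'$ meet at most four sites. The new cost vector therefore lies in the event

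$$H_j:\quad G\text{ holds and }j\text{ is among the first five marked sites.}$$

Both costs exceed $2n$ with probability $e^{-4}$, and $\tau'\le\tau(g,g')$ always holds. Hence

$$P(D)\le\frac{e^4}{2n^2}\,E\big[1_{H_j}\,(\tau(g,g')-L)_+^2\big].$$

Summing over $g,g'$ and the 36 choices of $u,u'$ gives at most $18e^4\eta\,P(H_j)$. Since $\sum_jP(H_j)\le5P(H)$, inequality (5) follows.

4) *Conclusion.* Let $R_j(F')$ be the event that $F'$ is optimal and that its first marked site is $j$. By (3), and then by (2),

$$P(H,\ J=j,\ c^j\in K_{F_j})\le P(R_j(F_j))=P(R_j(F_1)).$$

The events $R_j(F_1)$ are disjoint subsets of $K_{F_1}$. Summing over $j$ and using (5), we get

$$p(F_1)\ge(1-5000\eta)P(H).$$

Now apply (4). If $L=L_0$, then $p(F_1)/p(F)$ is bounded below by a positive constant. Otherwise $Me^{-4L}=\sqrt M$, and $p(F_1)/p(F)\ge1-O(\log^{-8}M)$. □

## 5. The cycles of the optimal 2-factor

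We call $F'$ an *$\ell$-merger* of $F$ if its cycle lengths arise from those of $F$ by replacing two lengths $\ell\le\ell'$ by their sum.

Take $M=\lfloor\ell^{1/3}\rfloor$ and choose a chain with $2M+1\le\ell$ nodes on each of the two cycles. Then $F_1$ is isomorphic to $F'$. Conversely, crossing the chains $[u_0,u_1,v_2,\dots,v_{2M}]$ and $[v_0,v_1,u_2,\dots,u_{2M}]$ of $F_1$ at their first site restores $F$. So Theorem 7 applies in both directions:

$$p(F')\ge e^{-C/\log^8\ell}\,p(F)\ \text{ if $F$ is regular},\qquad p(F)\ge e^{-C/\log^8\ell}\,p(F')\ \text{ if $F'$ is regular}. \tag{6}$$

**Lemma 8**

*If $k(F)\le n^{1/20}$, then $F$ is regular, and $F^*$ is isomorphic to $F$ with probability at least $\exp(-n^{0.06})$. Moreover, $P(k(F^*)\ge n^{1/20}-1)\le n^{-10}$.*

*Proof.* By Lemma 3 the irregular 2-factors have total probability at most $\varepsilon=n^{20}e^{-n^{1/10}}$. In particular, an isomorphism class of probability above $\varepsilon$ is regular.

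Write $p(\ell_1,\dots,\ell_j)$ for the value of $p$ at a 2-factor with these cycle lengths. Then

$$\pi_j:=P(k(F^*)=j)=\frac{n!}{j!}\sum_{\substack{\ell_1+\dots+\ell_j=n\\ \ell_i\ge3}}\frac{p(\ell_1,\dots,\ell_j)}{\prod_i2\ell_i}.$$

In the regular terms of $\pi_{j+1}$ merge the last two cycles and use (6). Since $\sum_{a+b=s,\ a,b\ge3}1/(4ab)\le(\log n)/(2s)$, we obtain

$$\pi_{j+1}\le\frac{x}{j+1}\,\pi_j+\varepsilon\qquad\text{with }x=C\log n.$$

By induction, $\pi_j\le\pi_1x^{j-1}/j!+\varepsilon e^x$. This proves the last assertion. Summing over all $j$ also gives $\pi_1\ge n^{-C}$, so tours are regular.

Let $T$ be a tour. We show by induction on $k=k(F)\le n^{1/20}$ that $F$ is regular and that $p(F)\ge C^{1-k}p(T)$. The inequality follows from (6), because a merger of $F$ is regular by induction. The class of $F$ has at least $n!/(2n^2)^k$ members. Its probability is therefore at least

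$$\pi_1(2Cn^2)^{-k}\ge\exp(-n^{0.06})>\varepsilon .$$

So $F$ is regular. □

We next pass to costs that are uniform on $[0,n]$. Put $\lambda=n^{1/4}$. Let $A_F$ be the event that every circuit for $F$ has negative gain and every link for $F$ has gain below $\lambda$. It implies $F^*=F$.

**Lemma 9**

*For both cost distributions, $A_{F^*}$ fails with probability $O(e^{-n^{1/10}})$. For every set $\mathcal S$ of 2-factors,*

$$P_{\rm unif}(F^*\in\mathcal S)=(1+O(n^{-1/20}))\,P_{\exp}(F^*\in\mathcal S)+O(e^{-n^{1/10}}).$$

*Proof.*

1) The event $A_F$ holds for $c$ if and only if it holds for the truncated costs $\min(c_e,\lambda)$. Indeed, in either case the edges of $F$ cost less than $\lambda$, so truncation only lowers costs outside $F$. This gives one direction.

For the other direction, delete the $r\ge1$ truncated edges from a circuit or a link. This leaves $r$ or $r+1$ links, respectively, each of gain below $\lambda$. So the truncated gain is below $0$ or below $\lambda$, respectively.

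2) Put $y=\lambda/n=n^{-3/4}$. The logarithm of the density of the truncated uniform law with respect to the truncated exponential law is a sum of independent terms, one for each edge. The term equals $c_e/n$ if $c_e<\lambda$, and $y+\log(1-y)$ otherwise.

Under either law each term has absolute value at most $y$, and its mean and variance are $O(y^3)$. Also $n^2y^3=n^{-1/4}$. By Bernstein's inequality, the sum exceeds $n^{-1/20}$ in absolute value with probability at most $2\exp(-\gamma n^{3/20})$. So the stated comparison holds for every event determined by the truncated costs.

3) For exponential costs the first assertion follows from Lemmas 2, 3 and 4. By 1) and 2) it transfers to uniform costs. Applying 2) to $\bigcup_{F\in\mathcal S}A_F$ gives the second assertion. □

From now on the costs may be uniform or exponential. Let $S(F)$ be the sum of $\log^{-8}\ell$ over the cycle lengths $\ell$ of $F$, counted with multiplicity.

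**Theorem 10**

*Let the costs be independent and either all uniform on $[0,n]$ or all exponential with mean $n$. Let $k(F)\le n^{1/20}$. Then for every $\ell$-merger $F'$ of $F$ and every tour $T$,*

$$\Big|\log\frac{p(F)}{p(F')}\Big|\le\frac{C_2}{\log^8\ell}\qquad\text{and}\qquad\Big|\log\frac{p(F)}{p(T)}\Big|\le C_2\,S(F).$$

*Proof.* For exponential costs the first inequality follows from (6) and Lemma 8. Now apply Lemma 9 to isomorphism classes and use the lower bound of Lemma 8. Passing to uniform costs changes $p(F)$ and $p(F')$ by factors $1+O(n^{-1/20})$, and these are absorbed in the constant.

The second inequality follows by merging the other cycles, one at a time, into a longest one. □

**Lemma 11**

*Let $(\theta_\ell)_{\ell\ge3}$ be a fixed positive sequence with $\theta_\ell=1+O(\log^{-8}\ell)$. Give each 2-factor the weight $\prod\theta_\ell$, taken over its cycles. The total weight of all 2-factors of $K_n$ is*

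$$(1+o(1))\,\frac{n!}{\sqrt{\pi n}}\,\exp\Big(-\frac34+\sum_{\ell\ge3}\frac{\theta_\ell-1}{2\ell}\Big).$$

*Those with more than $n^{1/20}$ cycles contribute $o(n!/\sqrt n)$.*

*Proof.* The exponential generating function is $(1-x)^{-1/2}e^{h(x)}$, where

$$h(x)=-\frac x2-\frac{x^2}4+\sum_{\ell\ge3}\frac{\theta_\ell-1}{2\ell}\,x^\ell .$$

The coefficients of $h$ are $O(w_j)$ with $w_j=1/((j+1)\log^8(j+2))$. The sequence $w$ is summable, and its convolution with itself is $O(w_j)$. So the coefficients $d_j$ of $e^h$ are also $O(w_j)$.

The coefficients of $(1-x)^{-1/2}$ are $b_i\sim(\pi i)^{-1/2}$. In $\sum_jd_jb_{n-j}$ the terms with $j\le n/2$ sum to $(e^{h(1)}+o(1))b_n$, by dominated convergence. The other terms sum to $O(w_n\sqrt n)=o(b_n)$.

Finally, the 2-factors with exactly $k$ cycles have total weight at most $n!\,(O(\log n))^k/k!$. □

**Theorem 12**

*Let the edge costs of $K_n$ be independent and either all uniform on $[0,1]$ or all exponential with the same mean. Let $F^*$ be the cheapest 2-factor. As $n\to\infty$:*

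*(a) $P(F^*\text{ is a tour})=\Theta(n^{-1/2})$.*

*(b) For $3\le\ell\le n/4$, the expected number of cycles of length $\ell$ in $F^*$ is $\frac1{2\ell}\big(1+O(\log^{-8}\ell+\ell/n)\big)$. Consequently $E\,k(F^*)=\frac12\log n+O(1)$.*

*(c) The variable $(k(F^*)-\frac12\log n)/\sqrt{\frac12\log n}$ converges in distribution to the standard normal law. The cycle lengths of $F^*$, in decreasing order and divided by $n$, converge in distribution to $PD(\frac12)$.*

*(d) A sequence of sets of 2-factors contains $F^*$ with probability tending to zero if and only if its share of all 2-factors tends to zero.*

*Proof.* By Lemmas 8 and 9, $P(k(F^*)\ge n^{1/20}-1)=O(n^{-10})$ for both distributions. Let $T$ be a tour.

a) Sum the bounds

$$p(T)e^{-C_2S(F)}\le p(F)\le p(T)e^{C_2S(F)}$$

over all $F$ with $k(F)\le n^{1/20}$. The middle sum is $1-o(1)$. By Lemma 11 both outer sums are $\Theta(p(T)\,n!/\sqrt n)$. Hence

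$$p(T)=\Theta(\sqrt n/n!). \tag{7}$$

There are $n!/(2n)$ tours, which proves (a).

b) Let $3\le\ell\le n/2$, and let $k_\ell$ be the number of cycles of length $\ell$ in $F^*$. Consider the pairs consisting of a 2-factor $F'$ and a directed chain $[v_0,\dots,v_{\ell+1}]$ on a cycle of $F'$ of length at least $\ell+3$. Replace $v_0v_1$ and $v_\ell v_{\ell+1}$ by $v_1v_\ell$ and $v_0v_{\ell+1}$. This is a bijection onto the triples consisting of a 2-factor $F$, a directed edge of a cycle of length $\ell$, and a directed edge of another cycle.

The sum of $p(F)$ over the triples is $4\ell(n-\ell)\,Ek_\ell$. The sum of $p(F')$ over the pairs is at most $2n$. Terms with $k(F)>n^{1/20}$ contribute $o(1)$ to both sums. So Theorem 10 gives $Ek_\ell\le C/\ell$.

Now let $\ell\le n/4$. By this bound, the expected number of nodes on cycles shorter than $2\ell$ is $O(\ell)$. The pairs whose chain lies on such a cycle therefore contribute $O(\ell)$ to both sums. The remaining pairs contribute $2n-O(\ell)$ to the sum of $p(F')$, and for them $F'$ is an $\ell$-merger of $F$. Hence

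$$4\ell(n-\ell)\,Ek_\ell=2n\,(1+O(\log^{-8}\ell))+O(\ell).$$

Summing over $\ell$ proves (b), since at most three cycles are longer than $n/4$.

c) Fix $g\ge3$ and call a cycle *short* if its length is below $g$. Let $S_g(F)$ be the part of $S(F)$ that comes from the other cycles, and let $F^\flat$ arise from $F$ by merging those cycles into one. Put $q(F)=p(F^\flat)$ if $k(F^\flat)\le n^{1/20}$, and $q(F)=0$ otherwise.

Then $q(F)$ depends only on the short cycles of $F$, and $q(F)\le p(T)e^{C_2S(F)}$. For $k(F)\le n^{1/20}$, Theorem 10 gives

$$|p(F)-q(F)|\le p(T)\,e^{C_2S(F)}\big(e^{C_2S_g(F)}-1\big).$$

Apply Lemma 11 to the weights $e^{C_2S+C_2S_g}$ and $e^{C_2S}$, and use (7). This yields

$$\limsup_{n\to\infty}\sum_F|p(F)-q(F)|\le C\sum_{\ell\ge g}\frac1{\ell\log^8\ell}=O(\log^{-7}g).$$

By (b), the number of nodes on short cycles of $F^*$ is bounded in probability. Under the weights $q$, given the short cycles, the rest is a uniform 2-factor without short cycles on the remaining nodes. So (U) applies to the rest. Letting first $n$ and then $g$ tend to infinity proves (c).

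d) Disregard the 2-factors with more than $n^{1/20}$ cycles, which are negligible for both measures. By Theorem 10, Lemma 11 and (7), the density of the law of $F^*$ with respect to the uniform law lies between $C^{-1}e^{-C_2S}$ and $Ce^{C_2S}$. By Lemma 11, $e^{2C_2S}$ has bounded mean under the uniform law. The Cauchy–Schwarz inequality now gives both implications. □

We return to the polytopes of [8].

**Corollary 13**

*Let the weights $w_e$, $e\in E$, be independent and uniform on $[0,1]$. The optimal solution of*

$$\max\ wx,\qquad x\in\tilde Q^n_{2M},$$

*lies in $\tilde Q^n_T$ with probability $\Theta(n^{-1/2})$.*

*Proof.* Put $c=n(1-w)$ and $F=F^*$. By Lemma 9 we may assume that $A_F$ holds. Let $N$ be a 2-matching with $n-j$ edges, where $j\ge1$. At each node there are at least as many edges of $F\setminus N$ as of $N\setminus F$. So the symmetric difference of $F$ and $N$ decomposes into circuits and $j$ links.

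It follows that $c(F)-c(N)<j\lambda$, and hence $w(F)-w(N)>j-j\lambda/n>0$. Thus the optimal solution is the incidence vector of $F^*$. It lies in $\tilde Q^n_T$ exactly when $F^*$ is a tour, and Theorem 12(a) applies. □

Theorem 12(a) gives the order of the probability, but we have not shown that $\sqrt n\,P(F^*\text{ is a tour})$ converges. The missing information concerns cycles of bounded length, whose effect Theorem 10 controls only up to constant factors. We have also not treated other cost distributions, or individual 2-factors with more than $n^{1/20}$ cycles.
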